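# The Size of Exact Reformulations of Bilevel Optimization Problems with Non-Unique Lower-Level Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a lower-level problem must be if it satisfies the linear independence constraint qualification (LICQ) and reproduces exactly the solution function of a given problem with non-unique Karush–Kuhn–Tucker (KKT) multipliers.

For a strictly convex quadratic lower level with rational data and a fixed Hessian and constraint matrix, polynomial size suffices. The new problem is a strictly convex quadratic program with sign constraints only, and it can be constructed in randomized polynomial time. If the constraint matrix depends on the upper-level variable, polynomial size does not suffice. We give problems with $2k^2+1$ variables and $4k^2$ constraints, satisfying the Mangasarian–Fromovitz and constant rank conditions, for which every $C^\infty$ reformulation satisfying LICQ and the strong second-order condition has at least $2^k-1$ inequality constraints.

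The upper bound comes from a representation theorem for all continuous piecewise affine functions that have rational pieces of polynomial bit length and can be evaluated in polynomial time. For integer pieces, it gives ReLU networks of polynomial size that are exact on all real inputs. Such networks therefore exist for the value of the weighted perfect matching problem.

**Keywords:** Bilevel programming, Non-unique multipliers, Constant rank constraint qualification, Solution mapping, Extended formulations, ReLU networks

**MSC Classification:** 90C31, 90C33, 90C20, 90C60

## 1 Introduction

In a bilevel programming problem, some of the variables are required to solve a second optimization problem. We consider

$$(BOP):\quad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad x\in\Psi(y),$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\Psi(y)$ is the solution set of the lower-level problem

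$$(LP_y):\quad \min_x\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0 .$$

When $\Psi(y)$ is a single point $x(y)$, the lower level enters BOP only through the solution function $x(\cdot)$.

The theory of this function has two standard settings. The first assumes LICQ and the strong second-order sufficient condition (SSOSC), so that the multiplier is unique and the KKT system is strongly regular in the sense of Robinson [1]. The second, developed by Ralph and Dempe [2] and Liu [3], replaces LICQ by the Mangasarian–Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ). The solution remains piecewise smooth, but the multipliers need not be unique.

Non-uniqueness complicates the bilevel theory. Dempe and Dutta [4] showed that it can give the KKT reformulation spurious local solutions. Liu et al. [5] derived second-order optimality conditions under CRCQ and made them explicit under LICQ. Khatana and Panda [6] studied explicit conditions under CRCQ by means of parabolic directional derivatives. Their conditions range over all extreme multipliers and the associated active sets.

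LICQ, however, is a property of a description of $x(\cdot)$, and one function has many descriptions. This suggests a basic question. Can a lower level of the second kind be replaced by a lower level of the first kind, of comparable size, without changing $x(\cdot)$? The usual penalization and dual regularization schemes change the solution and do not answer it.

Exact representations are known for continuous piecewise affine functions. Hempel et al. [7] obtain such functions from parametric convex programs, Arora et al. [8] represent them by ReLU networks, and Karg and Lucia [9] give networks for solutions of parametric quadratic programs. The size of these constructions grows with the number of pieces, which can be exponential in the size of the lower-level problem.

Polynomial bounds are known for particular functions. Hertrich and Sering [10] constructed exact networks of polynomial size for minimum spanning trees and maximum flows, and raised the question for other problems such as weighted matching. Hertrich and Loho [11] proved an exponential lower bound for monotone networks for matching. They also introduced virtual extended formulations as a route to lower bounds for general networks.

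This paper proves three results.

1. **A representation theorem (Theorem 3.1).** Let a continuous piecewise affine map have rational pieces of polynomial bit length and be computable at rational points by Boolean circuits of polynomial size. Then it is a linear image of the solution of a strictly convex quadratic program of polynomial size with sign constraints only. These conditions are also necessary. For integer pieces a ReLU network suffices, which settles the matching question above.
2. **A polynomial upper bound (Theorem 4.1).** A strictly convex quadratic lower level with a fixed rational Hessian and constraint matrix has an exact reformulation of polynomial size that satisfies LICQ everywhere. A local version holds for smooth convex objectives whose Hessian at the reference point is rational and positive definite.
3. **A superpolynomial lower bound (Theorem 5.1).** Under MFCQ, CRCQ and SSOSC, a $C^\infty$ reformulation satisfying LICQ and SSOSC can require $2^{\Omega(\sqrt n)}$ inequality constraints, although the original problem has $O(n)$. No complexity-theoretic assumption is used.

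To our knowledge, these results are new, but several ingredients are not. The decomposition of a real vector into short integer vectors is due to Frank and Tardos [12]. Fournier and Koiran [13] transfer Boolean algorithms to real inputs in a model that allows branching. Networks are continuous and cannot branch, and this is the difficulty addressed in Section 3. We use bit extraction as in Bartlett et al. [14], medians of shifted copies as in Lu et al. [15], and a counting argument for removing randomness as in Jukna [16]. The example in Section 5 combines Ben-Or's interpolation trick (see [17]) with binomials of the kind that generate toric ideals of graphs [18].

The remaining sections are arranged as follows. Section 2 fixes the notation and recalls known results. Section 3 proves the representation theorem, and Section 4 applies it to BOP. Section 5 proves the lower bound and can be read independently of Sections 3 and 4.

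## 2 Preliminaries

### 2.1 Basic notations and assumptions

- $[k]:=\{1,\dots,k\}$, $e_i$ is the $i$th unit vector, and $e$ is the vector of ones.
- $z_+$ is the componentwise maximum of $z$ and $0$.
- $\|\cdot\|$ is the Euclidean or the spectral norm.
- The *encoding length* of rational data is the total number of bits needed to write them down.
- $\mathrm{poly}(\cdot)$ is a quantity bounded by a fixed polynomial in its arguments.
- $\mathcal L(x,y,\mu):=f(x,y)+\mu^Tg(x,y)$, $M(y)$ is the set of KKT multipliers of $LP_y$, and $J(\mu):=\{i:\mu_i>0\}$.

Let $x^*$ solve $LP_{y^*}$, and let $I^*$ be its active index set. The following assumptions are those of [6], with smoother data.

**(H1)** $f$ and $g$ are of class $C^\infty$.

**(H2)** (MFCQ) Some $d$ satisfies $\nabla_xg_i(x^*,y^*)^Td<0$ for all $i\in I^*$.

**(H3)** (SSOSC) For each $\mu\in M(y^*)$, the matrix $\nabla^2_{xx}\mathcal L(x^*,y^*,\mu)$ is positive definite on the subspace orthogonal to $\nabla_xg_i(x^*,y^*)$, $i\in J(\mu)$.

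**(H4)** (CRCQ) For each $I\subseteq I^*$, the family $(\nabla_xg_i)_{i\in I}$ has constant rank near $(x^*,y^*)$.

**(H5)** $f$ and all $g_i$ are convex in $x$.

**Definition 2.1** A *regular reformulation* of $LP_y$ at $y^*$ is a problem

$$\min_{\tilde x}\ \tilde f(\tilde x,y)\quad\text{s.t.}\quad \tilde g(\tilde x,y)\le0,\quad \tilde h(\tilde x,y)=0 \tag{1}$$

with $C^\infty$ data, together with a KKT point $\tilde x^*$ for $y^*$ at which LICQ and SSOSC hold. It is required that $x(y)=\Pi(\tilde x(y),y)$ near $y^*$ for some $C^\infty$ map $\Pi$, where $\tilde x(y)$ is the local solution of (1) through $\tilde x^*$.

**Definition 2.2** A map $\chi:\mathbb R^m\to\mathbb R^n$ is *piecewise affine* if it is continuous and agrees at each point with one of finitely many affine maps. The *pieces* of a component are the affine functions that agree with it on a nonempty open set. The map has *height at most* $2^L$ if every piece has the form $(p^Ty+p_0)/D$ with integers of absolute value at most $2^L$. It is *integral* if one can always take $D=1$.

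**Definition 2.3** A *network with loops* is a system

$$z=(Wz+Uy+u)_+,\qquad\text{with output } Cz, \tag{2}$$

where the data are rational and $W$ is block lower triangular with diagonal blocks of norm at most $1/8$. If $W$ is strictly lower triangular, (2) is a *ReLU network*.

The contraction principle, applied block by block, shows that (2) has exactly one solution for each $y$. A *signal* is a rational affine function of $y$ and of the components of $z$ already constructed. The identities $\max\{a,b\}=b+(a-b)_+$ and $a=a_+-(-a)_+$ show that a network can form maxima and minima of signals and can output any signal.

### 2.2 Prerequisites

**Theorem 2.1**

*(i) (Robinson [1]) If LICQ and SSOSC hold at a KKT point of (1) for $y^*$, then for $y$ near $y^*$ there is a unique nearby KKT pair. It depends continuously on $y$, and its primal part is a local solution.*

*(ii) (Kojima [19], Ralph and Dempe [2]) Under H1–H5, $LP_y$ has a unique solution $x(y)$ for $y$ near $y^*$. The function $x(\cdot)$ is continuous and directionally differentiable, and $x'(y^*;\cdot)$ is continuous and piecewise linear. If $\mu$ maximizes $\sum_i\mu_i\nabla_yg_i^Td_y$ over $M(y^*)$, then $x'(y^*;d_y)$ is the unique minimizer of*

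$$\tfrac12d_x^T\nabla^2_{xx}\mathcal L\,d_x+d_x^T\nabla^2_{xy}\mathcal L\,d_y$$

*subject to $\nabla_xg_i^Td_x+\nabla_yg_i^Td_y\le0$ for $i\in I^*$, with equality for $i\in J(\mu)$. All derivatives are taken at $(x^*,y^*,\mu)$.*

**Theorem 2.2** *The following tasks can be performed in polynomial time.*

*(i) (Lenstra et al. [20]) Given $\tilde r\in\mathbb Q^m$ and a rational $\varepsilon\in(0,1)$, find $v\in\mathbb Z^m$ and an integer $1\le q\le2^{m^2}\varepsilon^{-m}$ with $\|q\tilde r-v\|_\infty\le\varepsilon$.*

*(ii) (See Schrijver [21]) Given a rational linear system, find an integer solution if one exists, and a lattice basis of the integer solutions of the homogeneous system.*

*(iii) ([21], Kozlov et al. [22]) Find an optimal vertex of a rational linear program over a polytope, or solve a rational convex quadratic program exactly.*

We also use the standard fact that a polynomial-time algorithm, restricted to inputs of a given length, can be converted in polynomial time into a Boolean circuit.

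## 3 Exact representation of piecewise affine functions

We first convert networks with loops into quadratic programs. Related bound-constrained formulations of complementarity problems appear in Friedlander et al. [23].

**Lemma 3.1** *A network with loops can be rescaled in polynomial time, without changing its output, so that $\|W\|\le1/4$. In that case*

$$\Phi(z,w;\eta):=z^Tw+\tfrac12\|z-w-Wz-\eta\|^2$$

*is strictly convex in $(z,w)$. Its minimum over $z,w\ge0$ is zero, and the minimizer satisfies $z=(Wz+\eta)_+$.*

*Proof* Multiply the $k$th block of $z$ by $K^{-k}$, where $K$ is a positive integer at least eight times the Frobenius norm of $W$. The block $W_{kj}$ is multiplied by $K^{j-k}$. The diagonal blocks are unchanged, and the remaining part has norm at most $1/8$.

The quadratic part of $\Phi$ equals

$$\tfrac12\|(z,w)\|^2-(z-w)^TWz+\tfrac12\|Wz\|^2\ \ge\ \Big(\tfrac12-\tfrac{\sqrt2}4\Big)\|(z,w)\|^2 ,$$

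so $\Phi$ is strictly convex. On the orthant, $\Phi\ge0$. Equality holds exactly when $z^Tw=0$ and $z-w=Wz+\eta$, that is, when $z$ and $w$ are the positive and negative parts of $Wz+\eta$. Such a point exists by the contraction principle. □

Next we carry out Boolean computations inside a network. Let $s\ge0$ be a signal. A binary word is *carried at scale* $s$ if $\beta s$ is available as a signal for each of its bits $\beta\in\{0,1\}$. The scale may be arbitrarily small, and a word can then act only on signals that are comparably small.

**Lemma 3.2** *Let $B$ be a positive integer. Each of the following operations is performed by a fixed network whose encoding length is polynomial in $B$, the word length and the circuit size.*

*(a) Apply a Boolean circuit to a word carried at scale $s$.*

*(b) Transfer a word from scale $s$ to scale $s'$, if $0\le s'\le2^Bs$.*

*(c) Form $p\sigma$, if $\sigma$ is a signal with $|\sigma|\le2^Bs$ and the integer $p$, $|p|<2^B$, is carried at scale $s$.*

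*(d) Form $\sigma/D$, if $|\sigma|\le2^Bs$ and the integer $D$, $1\le D<2^B$, is carried at scale $s$.*

*Only (d) uses loops. All outputs vanish when all inputs vanish.*

*Proof* (a) Negation is $s-\beta s$, and conjunction is $\min\{\beta s,\beta's\}$.

(b) We have $\beta s'=\min\{s',2^B\beta s\}$.

(c) For a bit $\beta$, we have $\beta\sigma=\max\{-2^B\beta s,\min\{\sigma,2^B\beta s\}\}$. Apply this to the binary digits of $p_+$ and $(-p)_+$, and add the results with weights $\pm2^j$.

(d) By treating $\sigma_+$ and $(-\sigma)_+$ separately, we may assume $\sigma\ge0$. Put $B':=2B+3$. Using (a), compute $p:=\lceil2^{B'}/D\rceil$ and the binary digits $\rho_0,\dots,\rho_{B-1}$ of $\rho:=pD-2^{B'}\in[0,D)$. Add the block

$$z_j=\Big(\sigma-\sum_{i=0}^{B-1}2^{i-B'}z_i-2^B(1-\rho_j)s\Big)_+,\qquad j=0,\dots,B-1 .$$

Its matrix has norm at most $\sqrt B\,2^{B-B'}\le1/8$. Substitution shows that its solution is $z_j=\rho_j\sigma/(1+\rho2^{-B'})$. Hence

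$$\sigma-\sum_i2^{i-B'}z_i=\frac{2^{B'}\sigma}{pD}.$$

Multiply this signal by $p$, using (c) with $B'+1$ in place of $B$, and then by the constant $2^{-B'}$. □

A continuous network cannot read the digits of every real input correctly. The next lemma reads them correctly for most values of a shift. For positive integers $N$ and $\Lambda$, put

$$\mathcal Z:=\{a\in\mathbb Z^m:\|a\|_1\le N\},\qquad \Theta:=\{0,\tfrac1\Lambda,\dots,\tfrac{\Lambda-1}\Lambda\},\qquad V:=2^{m^2+1}(4N)^m .$$

**Lemma 3.3** *For each $\theta\in\Theta$ there is a ReLU network with input $r\in\mathbb R^m$ and encoding length $\mathrm{poly}(m,\log N,\log\Lambda)$, such that the following holds. For every $r\ne0$, all but at most $m$ shifts $\theta$ are admissible. For an admissible shift, the network returns, at scale $s=\|r\|_\infty$, a nonzero $v\in\mathbb Z^m$ with $\|v\|_\infty\le V$ and*

$$a\in\mathcal Z,\ a^Tv\ne0\quad\Longrightarrow\quad\operatorname{sgn}a^Tr=\operatorname{sgn}a^Tv. \tag{3}$$

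*Admissibility and $v$ depend only on $\theta$ and on the signs at $r$ of the integer linear forms with $\mathrm{poly}(m,\log N,\log\Lambda)$ bits.*

*Proof* Let $B:=\lceil\log_2(4NV)\rceil$ and

$$X_i:=2^B(r_i/s+1)+\theta\in[0,2^{B+2}).$$

Call $\theta$ *admissible* if each $X_i$ has fractional part at least $1/\Lambda$. Each index $i$ excludes exactly one shift.

Start from the signal $\sigma:=sX_i=2^B(r_i+s)+\theta s$. For $j=B+1,\dots,0$, form

$$\sigma_j:=\min\{s,\Lambda(\sigma-2^js)_+\}$$

and replace $\sigma$ by $\sigma-2^j\sigma_j$. For an admissible shift, $\sigma/s-2^j$ is at each step either negative or at least $1/\Lambda$. The signals $\sigma_j$ therefore carry the binary digits of $\lfloor X_i\rfloor$ at scale $s$.

The vector with entries $\tilde r_i:=2^{-B}\lfloor X_i\rfloor-1$ satisfies $\|\tilde r-r/s\|_\infty\le2^{-B}$. Apply Theorem 2.2(i) with $\varepsilon=1/(4N)$, by means of Lemma 3.2(a). This gives $1\le q\le V/2$ and $v$ with

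$$\|qr/s-v\|_\infty\le\frac1{2N}.$$

Thus $v\ne0$ and $\|v\|_\infty\le V$. Moreover $|q\,a^Tr/s-a^Tv|\le1/2$ for $a\in\mathcal Z$, which proves (3).

Finally, the signs of the forms $r_i\pm r_j$ identify $s$ with one of the forms $\pm r_i$. The signs of the integer forms $\Lambda sX_i-ps$, $0\le p\le\Lambda2^{B+2}$, then determine $\lfloor\Lambda X_i\rfloor$. These integers determine admissibility and $v$. □

The next lemma is the main step. Continuity allows the value of a function to be written as a sum of corrections, each small enough to be selected by words at its own scale.

**Lemma 3.4** *There is a polynomial $\ell_0$ with the following property. Let $h:\mathbb R^m\to\mathbb R$ be positively homogeneous and piecewise affine, of height at most $2^L$. Suppose that a Boolean circuit of size $T$ evaluates $h$ at all integer points with nonzero coordinates and at most $\ell_0(m,L)$ bits. Put $N:=m2^{2L+1}$ and $\Lambda:=4m^2$.*

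*Then there are networks with loops $h_\theta$, $\theta\in\Theta^m$, each constructible in time $\mathrm{poly}(m,L,T)$, and sets $\mathcal G(y)\subseteq\Theta^m$ that depend only on $m$, $L$ and $y$, such that:*

*(i) $|\mathcal G(y)|\ge\frac34|\Theta^m|$ for every $y\in\mathbb R^m$;*

*(ii) there are at most $2^{\mathrm{poly}(m,L)}$ different sets $\mathcal G(y)$;*

*(iii) $h_\theta(y)=h(y)$ whenever $\theta\in\mathcal G(y)$.*

*If $h$ is integral, the $h_\theta$ are ReLU networks.*

*Proof* **Step 1: Decomposition of $y$.** Put $r_1:=y$. Suppose that $r_k\ne0$ and that $\theta_k$ is admissible for $r_k$. Let $v_k$ be the vector from Lemma 3.3, let $i$ be the first index with $v_{k,i}\neq0$, and put

$$r_{k+1}:=R_kr_k,\qquad R_k:=|v_{k,i}|\,I-\operatorname{sgn}(v_{k,i})\,v_ke_i^T .$$

By (3) with $a=e_j$, the vector $v_k$ vanishes wherever $r_k$ does. So $r_{k+1}$ keeps the zeros of $r_k$ and has a new zero in position $i$. Unless an inadmissible shift is met, the process therefore stops with $r_{\kappa+1}=0$ for some $\kappa\le m$. By induction,

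$$r_k\in\Delta_ky+\operatorname{span}\{v_1,\dots,v_{k-1}\}\quad\text{for an integer }\Delta_k\ge1. \tag{4}$$

Let $\mathcal G(y)$ be the set of $\theta$ for which no inadmissible shift is met. The vector $r_k$ depends only on $y$ and $\theta_1,\dots,\theta_{k-1}$. A uniformly random $\theta$ thus fails with probability at most $m\cdot m/\Lambda=1/4$, which is (i).

Each product $R_{k-1}\cdots R_1$ is an integer matrix with $\mathrm{poly}(m,L)$ bits. By the last assertion of Lemma 3.3 and induction on $k$, the set $\mathcal G(y)$ depends only on the signs at $y$ of the integer forms with $\mathrm{poly}(m,L)$ bits. There are $H\le2^{\mathrm{poly}(m,L)}$ such forms. An arrangement of $H$ hyperplanes in $\mathbb R^m$ has at most $\sum_{j\le m}2^j\binom Hj\le(2H+1)^m$ faces, which proves (ii).

**Step 2: A telescoping formula.** Fix $\theta\in\mathcal G(y)$. For $1\le k\le\kappa$, consider the list

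$$(v^{(1)},\dots,v^{(k+m)}):=(v_1,\dots,v_k,e_1,\dots,e_m).$$

Let $\mathcal K_k$ be the set of points at which each nonzero $a\in\mathcal Z$ has the sign of the first nonzero number $a^Tv^{(j)}$. This is an open convex cone. With $\Gamma:=4NV$, it contains

$$\bar y:=\sum_{j=1}^{k+m}\Gamma^{k+m+1-j}v^{(j)}\qquad\text{and}\qquad\bar y+e_1,\ \dots,\ \bar y+e_m,$$

because the first nonzero term of $a^T\bar y$ exceeds in absolute value the sum of $N$ and of the absolute values of all later terms.

The difference of two distinct pieces of $h$ is a multiple of a nonzero element of $\mathcal Z$, so it has no zero in $\mathcal K_k$. By continuity and connectedness, $h$ coincides with a single linear function on the closure of $\mathcal K_k$. Call its gradient $\lambda_k$, and put $\lambda_0:=0$. Since $\lambda_{k,i}=h(\bar y+e_i)-h(\bar y)$, the vector $\lambda_k$ is obtained from $v_1,\dots,v_k$ by $m+1$ evaluations of $h$. The evaluation points have nonzero coordinates and $\mathrm{poly}(m,L)$ bits. This fixes $\ell_0$.

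For $j<k$ and small $\varepsilon>0$, the point $v_1+\varepsilon v_2+\dots+\varepsilon^{j-1}v_j$ lies in the closures of both $\mathcal K_{k-1}$ and $\mathcal K_k$. The two linear functions agree there, so

$$(\lambda_k-\lambda_{k-1})^Tv_j=0\qquad(j<k). \tag{5}$$

Now let $a\in\mathcal Z$. If $j$ is the first index with $a^Tv_j\ne0$, then (4) and (3) give

$$\operatorname{sgn}a^Ty=\operatorname{sgn}a^Tr_j=\operatorname{sgn}a^Tv_j.$$

If there is no such index, then $r_{\kappa+1}=0$ gives $a^Ty=0$. Hence a nonzero $y$ lies in the closure of $\mathcal K_\kappa$, and

$$h(y)=\sum_{k=1}^{\kappa}(\lambda_k-\lambda_{k-1})^Ty. \tag{6}$$

For $y=0$, this holds with $\kappa=0$.

**Step 3: The network.** Let $E_k$ be an integer $m\times m$ matrix whose rows generate the lattice

$$\{a\in\mathbb Z^m:a^Tv_j=0\text{ for all }j<k\}.$$

We take $E_1=I$ and compute each later $E_k$ directly from $v_1,\dots,v_{k-1}$ by Theorem 2.2(ii). Let $D_k$ be the least common denominator of the entries of $\lambda_k-\lambda_{k-1}$. Since the lattices are nested and (5) holds, there are an integer matrix $S_k$ and an integer vector $p_k$ with

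$$E_{k+1}=S_kE_k,\qquad D_k(\lambda_k-\lambda_{k-1})^T=p_k^TE_k .$$

The objects $R_k,E_k,S_k,p_k,D_k$ have $\mathrm{poly}(m,L)$ bits. A Boolean circuit of size $\mathrm{poly}(m,L,T)$ computes them from $v_1,\dots,v_k$.

Put $y_k:=E_ky$ and $s_k:=\|r_k\|_\infty$. By (4), $y_k=E_kr_k/\Delta_k$. Therefore, for some $B=\mathrm{poly}(m,L)$ that also bounds the bit lengths above,

$$\|y_k\|_\infty\le2^Bs_k,\qquad s_{k+1}\le2^Bs_k. \tag{7}$$

The network has $m$ stages. Stage $k$ receives the signals $r_k$ and $y_k$, and the words $v_1,\dots,v_{k-1}$ at scale $s_k$. It obtains $v_k$ by Lemma 3.3 and then $R_k,S_k,p_k,D_k$ by Lemma 3.2(a). By (7) and Lemma 3.2(c), (d), it forms

$$r_{k+1}=R_kr_k,\qquad y_{k+1}=S_ky_k,\qquad \frac{p_k^Ty_k}{D_k}=(\lambda_k-\lambda_{k-1})^Ty .$$

It then transfers $v_1,\dots,v_k$ to scale $s_{k+1}$ by Lemma 3.2(b).

Let $h_\theta$ be the sum over all stages of the last displayed signal. Stage $\kappa+1$ receives only zero signals, so it and all later stages contribute zero. Now (6) gives (iii). If $h$ is integral, then $D_k=1$ and no division is needed. □

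**Theorem 3.1** *There is a polynomial $\ell$ with the following property. Let $\chi:\mathbb R^m\to\mathbb R^n$ be piecewise affine, of height at most $2^L$. Suppose that a Boolean circuit of size $T$ evaluates $\chi$ at all rational points of encoding length at most $\ell(m,L)$.*

*(i) There are rational $W,U,u,C$ of encoding length $\mathrm{poly}(m,n,L,T)$, with $\|W\|\le1/4$, such that $\chi(y)=Cz(y)$ for every $y\in\mathbb R^m$. Here $(z(y),w(y))$ is the solution of the strictly convex quadratic program*

$$\min_{z,w}\ \Phi(z,w;Uy+u)\quad\text{s.t.}\quad z\ge0,\ w\ge0. \tag{8}$$

*(ii) If $\chi$ is integral, it is computed exactly on $\mathbb R^m$ by a ReLU network of encoding length $\mathrm{poly}(m,n,L,T)$.*

*Given $m$, $L$, the circuit and an integer $\nu\ge1$, a randomized algorithm constructs such representations in time $\mathrm{poly}(m,n,L,T,\nu)$. With probability at least $1-2^{-\nu}$, its result is exact for all $y$ simultaneously.*

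*Proof* For a component $\chi_i$, put $h(y,t):=|t|\,\chi_i(y/|t|)$ for $t\ne0$. On each of the half-spaces $t>0$ and $t<0$, this is a continuous selection of finitely many linear functions, and hence is Lipschitz continuous. By symmetry in $t$, it extends continuously to $\mathbb R^{m+1}$. For a suitable $\ell$, the extension satisfies the hypotheses of Lemma 3.4.

Let $2^{B}$, with $B=\mathrm{poly}(m,L)$, bound the number of sets $\mathcal G(y,t)$. Draw $K:=8(B+\nu)+1$ independent uniform elements $\theta^1,\dots,\theta^K$ of $\Theta^{m+1}$. By Hoeffding's inequality, a given set $\mathcal G(y,t)$ contains at most half of them with probability at most $e^{-K/8}$. Thus, with probability at least $1-2^{-\nu}$, every such set contains more than half of them. In that event

$$\chi_i(y)=\operatorname{median}\{h_{\theta^1}(y,1),\dots,h_{\theta^K}(y,1)\}\qquad\text{for all }y\in\mathbb R^m .$$

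The same sample serves all components. Sorting computes the median with $O(K^2)$ maxima and minima. Hence $\chi$ is the output of a network with loops, and of a ReLU network in the integral case. Lemma 3.1 gives (8). □

The hypotheses of Theorem 3.1 characterize the maps that have small representations.

**Corollary 3.1** *Let $\chi_k$, $k\ge1$, be piecewise affine maps between spaces of dimension $\mathrm{poly}(k)$. The following are equivalent.*

*(a) The $\chi_k$ have representations (8) of encoding length $\mathrm{poly}(k)$.*

*(b) The $\chi_k$ have height at most $2^{\mathrm{poly}(k)}$, and they are evaluated at rational points of encoding length $l$ by Boolean circuits of size $\mathrm{poly}(k,l)$.*

*The $\chi_k$ have ReLU networks of encoding length $\mathrm{poly}(k)$ if and only if (b) holds and $D_k\chi_k$ is integral for some positive integers $D_k\le2^{\mathrm{poly}(k)}$.*

*Proof* Sufficiency follows from Theorem 3.1, applied to $\chi_k$ or to $D_k\chi_k$. If (a) holds, Cramer's rule bounds the height and Theorem 2.2(iii) provides the circuits.

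A ReLU network gives (a) by Lemma 3.1. Each coefficient of each of its pieces is a sum of products of distinct entries of $W,U,u,C$. The product of the denominators of these entries is therefore a common denominator. □

**Example 3.1** Let $\chi(y_0,\dots,y_k)$ be the minimizer over $x\in\mathbb R$ of

$$(x-y_0)^2+\sum_{j=1}^k2^{j-1}(x-y_j)_+^2.$$

This map satisfies (b). Its slopes with respect to $y_0$ include $1/D$ for every $D\in[2^k]$. A common denominator must be divisible by every prime up to $2^k$, so a ReLU network for $\chi$ has encoding length exponential in $k$. Loops are therefore necessary for the quadratic lower levels of Section 4.

**Corollary 3.2** *Let $P_k$ be polytopes in dimension $\mathrm{poly}(k)$, with integer vertices of $\mathrm{poly}(k)$ bits, over which linear functions can be maximized in time polynomial in $k$ and their encoding length.*

*(i) The function $y\mapsto\max_{x\in P_k}y^Tx$ is computed exactly by a ReLU network of encoding length $\mathrm{poly}(k)$.*

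*(ii) There are polytopes $P_k'$ and $P_k''$ with $P_k+P_k'=P_k''$, each an affine image of a polyhedron with $\mathrm{poly}(k)$ inequalities.*

*Proof* Part (i) is Theorem 3.1(ii). The passage to (ii) is due to Hertrich and Loho [11], and we recall it. By homogeneity, the constant terms of the network can be deleted. The identity $(\psi-\psi')_+=\max\{\psi,\psi'\}-\psi'$ writes the output as a difference of two support functions of polytopes. Each is built from linear functions by nonnegative combinations and at most one maximum per unit of the network.

Replace each maximum by a variable bounded below by its two arguments. Each support function becomes the value of a linear program with $\mathrm{poly}(k)$ inequalities, and the dual program describes the corresponding polytope. □

By Edmonds [24], the corollary applies to the perfect matching polytope. This polytope is therefore a Minkowski difference of two polytopes with extended formulations of polynomial size, although Rothvoss [25] showed that it has no such formulation itself.

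## 4 Reformulation of BOP with a fixed constraint matrix

Let $g(x,y)=Ax-b(y)$, where $A$ is rational and $b$ is smooth. No independence is assumed of the rows of $A$. Let $Q$ be a rational symmetric positive definite matrix. For suitable $W,U,u,C$, we replace $LP_y$ by

$$(RP_y):\quad\begin{aligned}\min_{x,t,z,w}\ \ &\Phi\Big(z,w;\ U\begin{pmatrix}Qx-\nabla_xf(x,y)\\ b(y)\end{pmatrix}+u\Big)+\tfrac12\Big\|\begin{pmatrix}x\\ t\end{pmatrix}-Cz\Big\|^2\\ \text{s.t.}\ \ &z\ge0,\quad w\ge0 .\end{aligned}$$

The feasible set of $RP_y$ does not depend on $y$, and LICQ holds at all its points.

**Theorem 4.1** *There are rational $W,U,u,C$, with encoding length polynomial in that of $(A,Q)$, for which the following statements hold. They can be constructed from $(A,Q)$ in randomized polynomial time.*

*(i) Let $f(x,y)=\frac12x^TQx+c(y)^Tx$ with $c$ smooth. For every $y$, $RP_y$ is a strictly convex quadratic program. Its solution has $t\ge0$, with $t=0$ if and only if $LP_y$ is feasible, and in that case $x=x(y)$. Replacing $LP_y$ by $RP_y$ and adding the upper-level constraint $t\le0$ preserves the local and the global solutions of BOP.*

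*(ii) Let H1, H2 and H5 hold, and let $\nabla^2_{xx}f(x^*,y^*)=Q$. Then $RP_y$ is a regular reformulation of $LP_y$ at $y^*$.*

*Proof* For arbitrary vectors $p$ and $b$, define

$$t(b):=\min\{t\ge0:Ax\le b+te\text{ for some }x\},$$

$$\pi(p,b):=\operatorname*{argmin}_x\{\tfrac12x^TQx-p^Tx:Ax\le b+t(b)e\}.$$

By duality, $t(b)=\max\{-b^T\mu:\mu\ge0,\ A^T\mu=0,\ e^T\mu\le1\}$. It is thus a maximum of linear functions of polynomial bit length.

The quadratic program defining $\pi$ has a multiplier supported on linearly independent rows of $A$. For each such set of rows, the KKT equations give a linear function of $(p,b+t(b)e)$ with coefficients of polynomial bit length. This function equals $\pi$ on the closed set where the remaining KKT inequalities hold. Finitely many such sets cover the whole space, so $(\pi,t)$ is continuous and piecewise affine.

By Theorem 2.2(iii), $(\pi,t)$ can be evaluated in polynomial time. Take $W,U,u,C$ from Theorem 3.1(i) for this map. By Lemma 3.1, the objective of $RP_y$ is nonnegative on the feasible set. Given $(x,t)$, it vanishes for some feasible $(z,w)$ if and only if

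$$x=\pi\big(Qx-\nabla_xf(x,y),\,b(y)\big),\qquad t=t(b(y)). \tag{9}$$

In that case $(z,w)$ is unique and depends continuously on $(x,y)$.

(i) Here $Qx-\nabla_xf=-c(y)$. The first term of the objective is strictly convex in $(z,w)$ and does not involve $(x,t)$, so the whole objective is strictly convex. Its minimizer is given by (9), which proves the assertions about $x$ and $t$. The projection $(x,t,z,w,y)\mapsto(x,y)$ is then a homeomorphism between the two bilevel feasible sets, and it preserves $F$.

(ii) Assumptions H3 and H4 hold automatically. By Theorem 2.1(ii), $LP_y$ has a unique solution near $y^*$, which is continuous in $y$. In particular, $t(b(y))=0$.

The first equation in (9) then says that $x$ is feasible and that $-\nabla_xf(x,y)$ is normal to the feasible set at $x$. By convexity, this means $x=x(y)$. Hence $RP_y$ has a unique global solution, which is continuous in $y$ and has $x$-component $x(y)$.

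At the reference solution, both squared residuals in the objective vanish, and so does the derivative of $Qx-\nabla_xf$ with respect to $x$. The Hessian of the objective there is consequently the same positive definite matrix as in (i). Thus SSOSC holds. □

For nonlinear constraints, the same argument applies to the directional derivative. It replaces the multiplier-dependent programs of Theorem 2.1(ii) by a single program.

**Corollary 4.1** *Suppose that H1–H5 hold and that the first and second derivatives of $f$ and $g$ at $(x^*,y^*)$ are rational. Then $x'(y^*;\cdot)$ has a representation (8) whose encoding length is polynomial in that of these derivatives.*

*Proof* For rational $d_y$, compute an optimal vertex $\mu$ in Theorem 2.1(ii) and solve the corresponding quadratic program. By H3, this program is strictly convex once its equality constraints are eliminated. Both steps take polynomial time.

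Since $\mu$ is a vertex, it has polynomial encoding length and the gradients indexed by $J(\mu)$ are independent. By Carathéodory's theorem, the solution satisfies the KKT equations for an independent set of constraints containing $J(\mu)$. These equations are nonsingular by H3, and Cramer's rule bounds the height. Theorem 3.1 now applies. □

**Remark 4.1** Theorem 4.1 leaves $x(\cdot)$ unchanged. It therefore preserves the parabolic directional derivatives and the growth of the reduced objective $F(x(y),y)$. It does not make optimality easy to verify, since many sign constraints of $RP_y$ may be weakly active. The construction is also far too large to be proposed as a numerical method.

## 5 A lower bound under the constant rank condition

We now allow the constraint matrix to depend on $y$. The proof rests on an algebraic property of regular reformulations: all differences between branches that meet at a point are generated by a few functions vanishing at that point.

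Consider a regular reformulation (1). Let $\mathcal B$ be the set of inequality constraints that are active with zero multiplier at $(\tilde x^*,y^*)$. For $\sigma\subseteq\mathcal B$, the *$\sigma$-system* consists of:

- stationarity of the Lagrangian, and $\tilde h=0$;
- the equations $\tilde g_i=0$ for $i\in\sigma$ and for the constraints with positive reference multiplier;
- the equations $\tilde\mu_i=0$ for the multipliers of all other inequalities.

By LICQ and SSOSC, its Jacobian in the primal and dual variables is nonsingular at the reference point. It therefore has a smooth local solution $(\tilde x^\sigma(y),\tilde\mu^\sigma(y))$.

Let $Y_\sigma$ be the set of $y$ at which this solution is the KKT pair of Theorem 2.1(i). The sets $Y_\sigma$ are relatively closed and cover a neighborhood of $y^*$. Put

$$X^\sigma(y):=\Pi(\tilde x^\sigma(y),y),\qquad \zeta_i^\sigma(y):=\begin{cases}\tilde\mu_i^\sigma(y),&i\in\sigma,\\ \tilde g_i(\tilde x^\sigma(y),y),&i\in\mathcal B\setminus\sigma.\end{cases}$$

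**Lemma 5.1** *Let $\sigma,\tau\subseteq\mathcal B$, with symmetric difference $\sigma\triangle\tau$. There are smooth maps $H_i$ such that, near $y^*$,*

$$X^\sigma-X^\tau=\sum_{i\in\sigma\triangle\tau}\zeta_i^\tau H_i .$$

*Moreover, $\zeta_i^\tau=0$ on $Y_\sigma\cap Y_\tau$ for every $i\in\sigma\triangle\tau$.*

*Proof* Let $S(\eta,y)$ be the smooth local solution of the $\sigma$-system with right-hand side $\eta$. Substituting the solution of the $\tau$-system into the $\sigma$-system leaves a residual $\eta(y)$. Its entries are $\zeta_i^\tau(y)$ in the equations indexed by $i\in\sigma\triangle\tau$, and zero elsewhere.

The two solutions are thus $S(0,y)$ and $S(\eta(y),y)$. Integrating the derivative of $t\mapsto\Pi(S(t\eta(y),y),y)$ over $[0,1]$, with $\Pi$ applied to the primal part, gives the formula. On $Y_\sigma\cap Y_\tau$ the two solutions coincide, so $\eta(y)=0$. □

We next construct a problem whose branches need many generators. Fix $k\ge2$. The parameter is $y=(\alpha,\beta,b)\in\mathbb R^{6k}$, with entries $\alpha_{ij},\beta_{ij},b_{ij}$ for $i\in[k]$ and $j\in\{0,1\}$. For $l\in[k]$, put

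$$w_l:=(-1)^{l-1}\binom kl,\qquad w_{-l}:=-w_l,$$

$$\gamma_{l,i,j}:=2^j(l+\alpha_{ij}),\qquad\gamma_{-l,i,j}:=2^j(l+\beta_{ij}).$$

From now on, $l$ ranges over $\{\pm1,\dots,\pm k\}$. The lower-level variable $x$ consists of a scalar $\xi$ and scalars $x_{l,i}$, $i\in[k]$. With the abbreviation $x_{l,0}:=\operatorname{sgn}(w_l)\,\xi$, consider

$$(LP^k_y):\quad\min_x\ \tfrac12\|x\|^2+\sum_l|w_l|\,x_{l,k}\quad\text{s.t.}\quad\gamma_{l,i,j}\,x_{l,i-1}-x_{l,i}\le b_{ij}\quad\text{for all }l,i,j .$$

This problem has $2k^2+1$ variables and $4k^2$ constraints. It projects a fixed point onto a polyhedron whose coefficients are affine in $y$. The reference parameter is $y^*=0$.

For $c\in\{0,1\}^k$, put $|c|:=\sum_ic_i$ and

$$P_c:=\prod_{i=1}^k\alpha_{ic_i}-\prod_{i=1}^k\beta_{ic_i}.$$

The polynomial $t\mapsto\prod_i(t+\alpha_{ic_i})-\prod_i(t+\beta_{ic_i})$ has degree less than $k$, so its $k$th finite difference vanishes. This gives

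$$\sum_lw_l\prod_{i=1}^k\gamma_{l,i,c_i}=2^{|c|}P_c. \tag{10}$$

Let $x^c(y)$ minimize the objective when the constraints $(l,i,c_i)$ are imposed as equations and the others are dropped. These equations define a line parametrized by $\xi$, so $x^c$ is smooth. By (10), its $\xi$-component satisfies

$$\xi^c(\alpha,\beta,0)=-\frac{2^{|c|}P_c(\alpha,\beta)}{\kappa_c(\alpha,\beta)}, \tag{11}$$

where $\kappa_c\ge1$ is a polynomial. All the $P_c$ vanish on the cone

$$\mathcal V:=\Big\{(\alpha,\beta):\ \alpha_{ij}=p_i\beta_{ij}\text{ for all }i,j,\text{ for some }p>0\text{ with }\prod_ip_i=1\Big\}.$$

**Lemma 5.2**

*(i) Problem $LP_y^k$ satisfies H1–H5 at $(x^*,y^*)=(0,0)$.*

*(ii) For every sufficiently small $(\alpha,\beta)\in\mathcal V$ and every $c$, the point $(\alpha,\beta,0)$ lies in the closure of an open set on which $x(y)=x^c(y)$.*

*Proof* Let $(\alpha,\beta)\in\mathcal V$ be small. Take $b_{ic_i}=0$ and $b_{i,1-c_i}=t\ge0$. Give the constraint $(l,i,c_i)$ the multiplier

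$$|w_l|\prod_{i'>i}\gamma_{l,i',c_{i'}}>0,$$

and give the other constraints the multiplier zero. At $x=0$, stationarity with respect to each $x_{l,i}$ is immediate. Stationarity with respect to $\xi$ follows from (10), since $P_c=0$. So $x=0$ is the solution, and in particular $x^*=0$.

For $t>0$, exactly the constraints $(l,i,c_i)$ are active. Their gradients are independent and their multipliers are positive. Hence $x(y)=x^c(y)$ in a neighborhood of this parameter. Letting $t\downarrow0$ proves (ii).

Assumptions H1, H3 and H5 are clear. The direction given by $\xi=0$ and $x_{l,i}=(2k+1)^i$ verifies H2.

For H4, regard the variables as vertices and the constraints as edges. The resulting graph is a tree with root $\xi$ in which every edge is doubled. Near $y=0$, the coefficients $\gamma_{l,i,0}$ and $\gamma_{l,i,1}$ are nonzero and distinct. Take any subset of the constraints and consider the associated homogeneous equations. In each connected component, one variable determines all the others. A doubled edge forces all of them to vanish. The dimension of the solution space is therefore the number of components without a doubled edge, which does not depend on $y$. □

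**Lemma 5.3** *Suppose that a polynomial in $(\alpha,\beta)$ vanishes on $\mathcal V$. Then its coefficient at $\prod_{i\in S}\alpha_{ic_i}$ is zero for every $c\in\{0,1\}^k$ and every proper subset $S\subsetneq[k]$.*

*Proof* Substitute $\alpha_{ij}=p_i\beta_{ij}$ and take the coefficient of $\prod_{i\in S}\beta_{ic_i}$. This is a polynomial in $(p_i)_{i\in S}$, and its coefficient at $\prod_{i\in S}p_i$ is the number in question. The polynomial vanishes for all positive $(p_i)_{i\in S}$, because an index outside $S$ can be used to achieve $\prod_ip_i=1$. Hence it is zero. □

**Theorem 5.1** *For every $k\ge2$, each regular reformulation of $LP_y^k$ at $y^*=0$ has at least $2^k-1$ inequality constraints. This holds regardless of its numbers of variables and equality constraints.*

*Proof* We show that $|\mathcal B|\ge2^k-1$. In this proof, $X^\sigma$ denotes only the $\xi$-component of the map defined above.

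**Step 1: A generic ray.** Consider the homogeneous Taylor components at the origin, of degree less than $k$, of all the functions $\zeta_i^\sigma(\alpha,\beta,0)$. These are finitely many polynomials. The cone $\mathcal V$ is an analytic image of a connected analytic manifold. We can therefore choose $\omega\in\mathcal V$ so that each of these polynomials that vanishes at $\omega$ vanishes on all of $\mathcal V$. Put $y^\nu:=(\omega/\nu,0)$ for large integers $\nu$.

**Step 2: Matching the branches.** Fix $\nu$ and $c$. Since finitely many closed sets $Y_\sigma$ cover a neighborhood of the origin, each nonempty open subset of this neighborhood contains a ball lying in one $Y_\sigma$. By Lemma 5.2(ii), for some $\sigma$ there are balls arbitrarily close to $y^\nu$ that lie in $Y_\sigma$ and on which $X^\sigma=\xi^c$. Consequently $y^\nu\in Y_\sigma$, and $X^\sigma-\xi^c$ vanishes at $y^\nu$ together with all its derivatives.

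Pass to a subsequence on which these index sets do not depend on $\nu$, and call them $\sigma_c$. Letting $\nu\to\infty$, we find that

$$X^{\sigma_c}\text{ and }\xi^c\text{ have the same Taylor series at the origin.} \tag{12}$$

Put $\tau:=\sigma_0$, corresponding to $c=0$, and

$$Z:=\bigcup_c(\sigma_c\triangle\tau)\subseteq\mathcal B.$$

By Lemma 5.1, $\zeta_i^\tau(y^\nu)=0$ for $i\in Z$. The smooth function $t\mapsto\zeta_i^\tau(t\omega,0)$ thus has zeros accumulating at $0$, so its Taylor series is zero. By the choice of $\omega$, the Taylor components of $\zeta_i^\tau(\alpha,\beta,0)$ of degree less than $k$ vanish on $\mathcal V$.

**Step 3: A rank argument.** For a smooth function $\psi$ of $y$, let $[\psi]_c$ be its Taylor coefficient at the monomial $\prod_{i=1}^k\alpha_{ic_i}$. For $i\in Z$, Lemma 5.3 shows that the coefficients of $\zeta_i^\tau$ at all proper divisors of this monomial are zero. Hence, for every smooth $H$,

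$$[\zeta_i^\tau H]_c=H(0)\,[\zeta_i^\tau]_c .$$

Combining this with Lemma 5.1 and (12), we obtain numbers $h_{c,i}$ such that

$$[\xi^c-\xi^0]_{c'}=\sum_{i\in Z}h_{c,i}\,[\zeta_i^\tau]_{c'}\qquad\text{for all }c,c'\in\{0,1\}^k\setminus\{0\}.$$

The matrix on the right has rank at most $|Z|$. By (11), the matrix on the left is diagonal, with the nonzero diagonal entries $-2^{|c|}/\kappa_c(0)$. Its rank is $2^k-1$, so $|\mathcal B|\ge|Z|\ge2^k-1$. □

**Remark 5.1** The objective of $LP^k_y$ has the identity as its Hessian, and the data are integers of polynomial bit length. Only the dependence of the constraint matrix on $y$ prevents the use of Theorem 4.1. By Corollary 4.1, the directional derivative of its solution at $y^*$ does have a representation of polynomial size. The obstruction is thus invisible at first order. The proof uses Taylor coefficients of order $k$, and it gives no such bound for reformulations whose data have only a fixed finite number of derivatives.

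## 6 Conclusion

We have compared lower-level problems with unique and with non-unique multipliers by the size needed to describe the same solution function. For strictly convex quadratic problems with a fixed rational Hessian and constraint matrix, non-uniqueness can be removed exactly at polynomial cost. Under the constant rank condition in general, removing it by a $C^\infty$ regular reformulation can require $2^{\Omega(\sqrt n)}$ constraints. The constant rank framework therefore cannot be reduced to the LICQ framework by exact smooth reformulations of polynomial size.

Three questions remain open. The construction in Theorem 3.1 is randomized, and we do not know a deterministic polynomial-time version. Its size depends on the bit length of the data, and we do not know whether a bound polynomial in the dimensions alone is possible in Theorem 4.1. Finally, the exponent $\sqrt n$ in the lower bound may not be optimal.
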